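# $L^p$-Ergodicity for the $GI/G/1$-type Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $GI/G/1$-type Markov chain with a stochastic phase matrix is known to be geometrically ergodic exactly when its stationary distribution is light-tailed. We ask what the stationary distribution $\pi$ says about convergence in the operator norm of $L^p(\pi)$, and in particular about the spectral gap. We consider ergodic chains with finitely many phases whose boundary-free part is irreducible, with no assumption of reversibility or on the size of the jumps. For $1<p<\infty$ we determine the essential spectrum, and we express the exact $L^p$ rate through the pointwise rate and two decay indices of $\pi$. For a stochastic phase matrix we give necessary and sufficient conditions, in terms of the transition blocks, for exponential convergence in $L^p(\pi)$, $1\le p<\infty$. As an application, we exhibit a batch-arrival queue that is geometrically ergodic at every stable load but loses its spectral gap when the load is lowered below a critical value.

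## 1 Introduction

Exponential convergence of a Markov chain can be measured state by state, which leads to geometric ergodicity, or in the norm of $L^2(\pi)$, which leads to the spectral gap. The two notions agree for reversible chains. In general the spectral gap is stronger, and geometric ergodicity does not even ensure the central limit theorem for square-integrable functions; see Bradley [2], Häggström [6], and Kontoyiannis and Meyn [9].

Mao, Tai, Zhao and Zou [12] studied geometric, strong and polynomial ergodicity for the $GI/G/1$-type Markov chain. When the phase matrix is stochastic, they showed that geometric ergodicity is equivalent to a light stationary tail. These chains are rarely reversible, so their theorem leaves a natural question. *Can the spectral gap, and the rate of convergence in $L^p(\pi)$, also be read from the stationary distribution and from the transition blocks?*

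The closest earlier work is by Hervé and Ledoux [7], who treated scalar band matrices. When the rows converge and $\pi(k+1)/\pi(k)$ has a limit, they bounded the essential spectral radius on $L^2(\pi)$ from above. They identified the $L^2$ rate with a weighted supremum-norm rate whenever the latter exceeds their bound. Wübker [15] had proved a spectral gap for weakly reversible finite-range random walks. A stationary hazard rate bounded away from zero is known to characterize the spectral gap for birth–death processes with constant birth rate (Liggett [10]) and for Jackson networks (Lorek and Szekli [11]). Cuny and Lin [3] studied when the central limit theorem for all square-integrable functions forces a gap, under normality or Ritt-type assumptions.

Our results hold under the irreducibility assumption in Condition 2.1. Let $w_k$ be the stationary probability of level $k$. Let $\alpha\le\beta$ be the slowest and fastest geometric rates at which $w_k$ decays over long intervals of levels. Theorem 3.1 identifies the essential spectrum on $L^p(\pi)$, and Theorem 3.2 shows that the $L^p$ rate is
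$$
\rho_p=\max\{\rho,\ \chi(\alpha^{1/p}),\ \chi(\beta^{1/p})\},\qquad 1<p<\infty .
$$
Here $\rho$ is the classical pointwise rate and $\chi(z)$ is the Perron–Frobenius eigenvalue of the generating function of the repeating blocks. For irreducible limiting walks, this turns the bound of [7] into an equality. It also allows phases, unbounded jumps and oscillating ratios $w_{k+1}/w_k$.

For a stochastic phase matrix, Theorem 4.1 gives the criterion for a spectral gap. Let $J$ be the size of a jump from the boundary, and let $M$ be the maximum of an independent boundary-free walk. There is a gap if and only if
$$
\sup_k\ \mathbb E[J+M-k\mid J+M\ge k]<\infty ,
$$
and this is also equivalent to the central limit theorem for all of $L^2(\pi)$. Theorems 4.2 and 4.3 evaluate the criterion under Cramér's condition and for regular tails. Theorem 5.1 settles the endpoint $p=1$, which is strong ergodicity of the time-reversed chain.

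Thus geometric ergodicity depends on the overall decay of $\pi$, whereas the spectral gap depends on its decay over every long interval. Frequent small jumps can smooth the flat stretches of $\pi$ left by rare large jumps. For this reason a queue can have a spectral gap in heavy traffic and none in light traffic (Example 6.2).

Section 2 describes the model. Section 3 computes the rate, Sections 4 and 5 give the criteria for $1<p<\infty$ and for $p=1$, and Section 6 contains two examples.

## 2 The $GI/G/1$-type Markov chain

Let $Z_n=(X_n,Y_n)$ be an irreducible, aperiodic, positive recurrent Markov chain with level $X_n\in\{0,1,\dots\}$, phase $Y_n\in\{1,\dots,m\}$ and transition matrix
$$
P=\begin{pmatrix}
B_0&B_1&B_2&B_3&\cdots\\
B_{-1}&A_0&A_1&A_2&\cdots\\
B_{-2}&A_{-1}&A_0&A_1&\cdots\\
\vdots&\vdots&\vdots&\vdots&
\end{pmatrix},
$$
where the blocks are $m\times m$. Write $L_k$ for the set of states in level $k$ and $\pi$ for the stationary distribution. The phase matrix is $A=\sum_{k\in\mathbb Z}A_k$. The following condition is assumed throughout.

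**Condition 2.1.** The boundary-free matrix $K=(A_{j-i})_{i,j\in\mathbb Z}$ on $\mathbb Z\times\{1,\dots,m\}$ is irreducible.

This is stronger than the irreducibility of $A$ assumed in [12]. It excludes walks that are essentially one-directional or confined to a sublattice.

Let $a_k$ and $b_k$ be the sums of the entries of $A_k$ and $B_k$, and put
$$
w_k=\pi(L_k),\qquad \varepsilon_N=\sum_{|k|>N}a_k .
$$
A bar denotes a tail sum, as in $\bar w_k=\sum_{j\ge k}w_j$. Let $Q$ be $P$ with the rows and columns of $L_0$ set to zero. The letters $c,C$ denote positive constants that do not depend on the level and may change from line to line. We write $u_k\asymp v_k$ if $cv_k\le u_k\le Cv_k$.

Let $\phi_A$ and $\phi_B$ be the radii of convergence of $\sum_{k\ge1}a_kz^k$ and $\sum_{k\ge1}b_kz^k$. Put $A^*(z)=\sum_{k\in\mathbb Z}A_kz^k$. For $z>0$, let $\chi(z)$ be its Perron–Frobenius eigenvalue, with $\chi(z)=\infty$ if the series diverges. The function $s\mapsto\log\chi(e^s)$ is convex (Kingman [8]). Define
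$$
\eta=\sup\{z\ge1:\chi(z)\le1\}.
$$
Then $\eta\le\phi_A$. Also $\eta<\infty$, because $K$ has a path from $(0,1)$ to $(1,1)$.

**Definition 2.1.** Let $\Pi f=\pi(f)\mathbf 1$, and let $\|\cdot\|_p$ be the operator norm on complex $L^p(\pi)$. Set
$$
\rho=\sup_{x,y}\limsup_{n\to\infty}|P^n(x,y)-\pi(y)|^{1/n},\qquad 
\rho_p=\lim_{n\to\infty}\|P^n-\Pi\|_p^{1/n}.
$$
The chain is *geometrically ergodic* if $\rho<1$, and *$L^p$-ergodic* if $\rho_p<1$.

The number $\rho_p\le 1$ is the spectral radius of $P-\Pi$. So $L^2$-ergodicity is the spectral gap property, and $L^\infty$-ergodicity is strong ergodicity. We use the following results of Mao, Tai, Zhao and Zou [12, Lemma 2.3, Section 3 and Theorem 4.1].

**Lemma 2.1.** *The chain is strongly ergodic if and only if $A$ is not stochastic. If $A$ is stochastic, the chain is geometrically ergodic if and only if $\min(\phi_A,\phi_B)>1$, and in that case $\eta>1$.*

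The next two lemmas are consequences of Condition 2.1.

**Lemma 2.2.** *There are $N_0\ge 1$ and $c>0$ with the following property. If $x\in L_i$, $y\in L_j$, $i\ge N_0$ and $|i-j|\le1$, then $Q^n(x,y)\ge c$ for some $n$. Consequently $\pi(k,r)\asymp w_k\asymp w_{k+1}$.*

**Proof.** For all phases $r,s$ and each $e\in\{-1,0,1\}$, fix a $K$-path from $(0,r)$ to $(e,s)$. For large $i$, the translates by $i$ of these finitely many paths stay in positive levels. This proves the first assertion. It gives $\pi(y)\ge c\pi(x)$ by stationarity, and the finitely many lower levels only affect the constants. $\square$

**Lemma 2.3.** *If $A$ is stochastic, then $\chi(z)<1$ for $1<z<\eta$.*

**Proof.** Otherwise $\chi=1$ on $[1,\eta)$ by convexity. Choose $z>1$ with $z^2<\eta$, and a positive vector $y$ with $A^*(z^2)y=y$. Jensen's inequality gives $A^*(z)\sqrt y\le\sqrt y$. Since $\chi(z)=1$, multiplying by the left Perron–Frobenius vector shows that equality holds in every row. Hence $z^{2k}y_s=y_r$ whenever $A_k(r,s)>0$. The function $(i,r)\mapsto z^{2i}y_r$ is then constant along $K$-paths, which contradicts Condition 2.1. $\square$

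**Definition 2.2.** The *lower and upper decay indices* of $\pi$ are
$$
\alpha=\lim_{n\to\infty}\Big(\inf_{k\ge0}\frac{w_k}{w_{k+n}}\Big)^{1/n},\qquad
\beta=\lim_{n\to\infty}\Big(\sup_{k\ge0}\frac{w_k}{w_{k+n}}\Big)^{1/n}.
$$

The limits exist by super- and submultiplicativity. Lemma 2.2 gives $0<\alpha\le\beta<\infty$, and $\beta\ge1$ since $w_n\to0$. The indices do not change if $w_k$ is replaced by any $v_k\asymp w_k$.

Following [11], a positive sequence $v$ is *strongly light-tailed* if $\bar v_k\le Cv_k$ for all $k$. We will use the equivalences
$$
\sum_{j\ge k}v_j\le Cv_k\ \ \forall k\iff v_{k+n}\le C'\gamma^nv_k\ \ \forall k,n,\ \text{ for some }\gamma<1, \tag{2.1}
$$
$$
\sum_{j\le k}v_j\le Cv_k\ \ \forall k\iff v_{k}\le C'\gamma^nv_{k+n}\ \ \forall k,n,\ \text{ for some }\gamma<1. \tag{2.2}
$$
In each case, the sum on the left is comparable to $v_k$, and removing $v_k$ multiplies it by at most $1-1/C$. This gives the forward implications, and the converses follow by summation. In particular, $w$ is strongly light-tailed if and only if $\alpha>1$.

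## 3 The convergence rate in $L^p$

In this section $1<p<\infty$, and $A$ need not be stochastic. The essential spectrum $\sigma_e(T)$ of an operator $T$ is the set of $\lambda$ for which $\lambda-T$ is not Fredholm. Equivalently, it is the spectrum of the class $[T]$ in the Calkin algebra of bounded operators modulo compact ones.

We use the classical Banach algebra method for block Toeplitz operators. The point here is that stationarity alone controls the long jumps, even when $\pi$ is irregular.

Let $E$ be the space of sequences $(f_k)_{k\ge0}$ with $\|f\|^p=\sum_kw_k|f_k|^p<\infty$. By Lemma 2.2, $L^p(\pi)=E^m$ with equivalent norms, and the shifts
$$
(Tf)_k=f_{k+1},\qquad (Uf)_k=f_{k-1}\quad(f_{-1}=0)
$$
are bounded on $E$. Since $TU=I$ and $I-UT$ has rank one, $t=[T]$ has inverse $[U]$. The next lemma is a version of Ridge's theorem on weighted shifts [14]. We include a proof.

**Lemma 3.1.** *The spectrum of $t$ is the annulus $\Omega_p=\{z\in\mathbb C:\alpha\le|z|^p\le\beta\}$.*

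**Proof.** We have $\|T^n\|^p=\sup_kw_k/w_{k+n}$ and $\|U^n\|^p=\sup_kw_{k+n}/w_k$. So $t$ and $t^{-1}$ have spectral radii at most $\beta^{1/p}$ and $\alpha^{-1/p}$, and the spectrum of $t$ lies in $\Omega_p$.

Now let $z\ne0$ lie outside the spectrum of $t$. Then $I-zU$ is Fredholm. It is also injective, so it is bounded below. Apply it to $f_k=z^k1_{\{i\le k<j\}}$, whose image is supported on $\{i,j\}$. With $v_k=|z|^{pk}w_k$, we obtain
$$
\sum_{i\le k<j}v_k\le C(v_i+v_j),\qquad 0\le i<j .
$$
If $\inf_kv_k=0$, let $j\to\infty$ along a sequence with $v_j\to0$. Then $\bar v_i\le Cv_i$, and (2.1) gives $\alpha>|z|^p$. If $\inf_kv_k>0$, take $i=0$. Then $\sum_{k\le j}v_k\le Cv_j$, and (2.2) gives $\beta<|z|^p$. In both cases $z\notin\Omega_p$. $\square$

**Theorem 3.1.** *Let $1<p<\infty$. The series $A^*(z)$ converges absolutely on $\Omega_p$, and the essential spectrum of $P$ on $L^p(\pi)$ is*
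$$
\sigma_e(P)=\{\lambda\in\mathbb C:\ \det(\lambda I-A^*(z))=0\ \text{ for some }z\in\Omega_p\}.
$$

**Proof.** The operator $P-Q$ has finite rank. Let $Q_N$ be the part of $Q$ consisting of jumps by at most $N$ levels. Then $0\le Q-Q_N\le P$, and the row sums of $Q-Q_N$ are at most $\varepsilon_N$. By Hölder's inequality,
$$
|(Q-Q_N)f|^p\le\varepsilon_N^{\,p-1}\,P|f|^p .
$$
Integrating against $\pi=\pi P$ gives
$$
\|Q-Q_N\|_p\le\varepsilon_N^{\,1-1/p}\longrightarrow0. \tag{3.1}
$$
Moreover, $Q_N$ differs from $\sum_{k=0}^NA_kT^k+\sum_{k=1}^NA_{-k}U^k$ by a finite rank operator. Let $\mathcal C$ be the Calkin algebra of $E$, so that the Calkin algebra of $E^m$ is the matrix algebra $M_m(\mathcal C)$. We have shown that
$$
[P]=\lim_{N\to\infty}\sum_{|k|\le N}A_kt^k\quad\text{in }M_m(\mathcal C). \tag{3.2}
$$

Let $\mathcal B$ be a maximal commutative subalgebra of $\mathcal C$ containing $t$. It is closed, and it contains every element that commutes with all of $\mathcal B$. In particular it contains the inverse of each of its elements that is invertible in $\mathcal C$. By (3.2), the entries of $[P]$ lie in $\mathcal B$. By Lemma 3.1 and Gelfand's theorem, $\psi(t)$ runs through $\Omega_p$ as $\psi$ runs through the characters of $\mathcal B$.

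Apply a character $\psi$ entrywise to (3.2). The partial sums of $A^*(\psi(t))$ converge to $\psi([P])$. Taking $\psi(t)$ positive shows that the convergence is absolute on $\Omega_p$.

Finally, if $\lambda-[P]$ is invertible in $M_m(\mathcal C)$, its inverse commutes with $bI$ for all $b\in\mathcal B$, and so has entries in $\mathcal B$. Hence $\lambda-[P]$ is invertible if and only if its determinant is invertible in $\mathcal B$. This means that $\det(\lambda I-A^*(\psi(t)))\ne0$ for every character $\psi$. $\square$

**Theorem 3.2.** *For $1<p<\infty$, the essential spectral radius of $P$ on $L^p(\pi)$ is $r_p=\max\{\chi(\alpha^{1/p}),\chi(\beta^{1/p})\}$, and*
$$
\rho_p=\max\{\rho,\ \chi(\alpha^{1/p}),\ \chi(\beta^{1/p})\}.
$$
*Moreover, $\beta\le\eta$.*

**Proof.** Every eigenvalue of $A^*(z)$ has modulus at most $\chi(|z|)$. By Theorem 3.1, the essential spectral radius is therefore the maximum of $\chi$ on $[\alpha^{1/p},\beta^{1/p}]$. By convexity it is attained at an endpoint.

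Let $D=P-\Pi$, so that $D^n=P^n-\Pi$ for $n\ge1$. Since $\Pi$ has rank one, $\rho_p\ge r_p$. Since $|D^n(x,y)|\le(\pi(y)/\pi(x))^{1/p}\|D^n\|_p$, also $\rho_p\ge\rho$.

Suppose that $\rho_p>r_p$. By the analytic Fredholm theorem [4, Chapter XI], the resolvent of $D$ is meromorphic on $\{|\lambda|>r_p\}$. It thus has a pole $\lambda_0$ with $|\lambda_0|=\rho_p$. Finitely supported functions are dense in $L^p(\pi)$, so the leading Laurent coefficient at $\lambda_0$ has a nonzero entry $(x,y)$. The corresponding entry of the resolvent is $\sum_{n\ge0}D^n(x,y)\lambda^{-n-1}$ for $|\lambda|>\rho_p$, and it is unbounded as $\lambda\to\lambda_0$. This series is analytic for $|\lambda|>\rho$. Hence $\rho\ge\rho_p$, which proves the formula.

Lastly, $\chi(\beta^{1/p})\le\rho_p\le1$ gives $\beta^{1/p}\le\eta$. Let $p\downarrow1$. $\square$

**Remark 3.1.** Both theorems remain true for an ergodic level-dependent chain whose blocks satisfy $\sum_{j\ge1}|P_{i,j}-A_{j-i}|\to0$ entrywise as $i\to\infty$, with $K$ irreducible. Lemma 2.2 holds because the probabilities of the translated paths have positive limits. The row sums of $Q-Q_N$ are at most $\varepsilon_N+o(1)$ at high levels, so (3.1) holds in the Calkin algebra. Finally, $Q_N$ changes by finitely many shifts multiplied by null sequences, and these operators are compact. This covers the asymptotically homogeneous band matrices of [7] whose limiting walk is irreducible.

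## 4 $L^p$-ergodicity for $1<p<\infty$

If $A$ is not stochastic, then $\rho_\infty<1$ by Lemma 2.1. Since $\|P^n-\Pi\|_1\le2$, the Riesz–Thorin theorem gives $\rho_p<1$ for all $p>1$. **From now on, $A$ is stochastic.**

The *free walk* is the Markov chain with matrix $K$. Let $S_n$ be its level and $M=\sup_{n\ge0}S_n$. Define
$$
q_k=\max_r\mathbb P_{(0,r)}(M\ge k),\qquad H_k=\sum_{j\ge1}b_j\,q_{k-j}.
$$
Here $q_k=1$ for $k\le0$. Both sequences are positive and nonincreasing, and $q_k\le CH_k$. They are defined from the blocks without reference to $\pi$.

If $\mathbb P(J=j)$ is proportional to $b_j$ for $j\ge1$, and an independent free walk starts in level $0$ with a uniform phase, then $H_k\asymp\mathbb P(J+M\ge k)$. So $H$ is strongly light-tailed exactly when $J+M$ has bounded mean excess, as stated in the introduction.

If $z>1$ and $\chi(z)\le1$, with Perron–Frobenius vector $y$, then $(i,r)\mapsto z^iy_r$ is superharmonic for $K$. This gives Lundberg's inequality
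$$
q_k\le Cz^{-k}. \tag{4.1}
$$

### 4.1 Bounds for hitting probabilities

Let $\tau=\inf\{n\ge1:X_n=0\}$ and $G=\sum_{n\ge0}Q^n$. For $k\ge1$, put
$$
u_k(x)=\mathbb P_x(X_n\ge k\text{ for some }n<\tau),\qquad \hat u_k(j)=\max_ru_k(j,r),
$$
$$
h_k=\sum_ru_k(0,r),\qquad F_k=\mathbb P_\pi(X_0<k\le X_1).
$$

**Lemma 4.1.** *For $j,k,N\ge1$, the following hold.*

1. $\hat u_k(j)\le q_{k-j}\le\hat u_k(j)+q_k$.
2. $\hat u_k(j)\le C_jh_k$, *where $C_j$ does not depend on $k$.*
3. $h_k\le H_k\le C(h_k+q_k)$.
4. $q_k\le C\sum_{i>k}h_i$.
5. $ch_k\le F_k\le\bar w_k$ *and* $F_k\le\sum_{i=k}^{k+N-1}w_i+\varepsilon_N\bar w_{k+N}$.
6. *If $q_n\to0$, then $G(x,L_k)\le Cq_{k-j}$ for $x\in L_j$, and $w_k\le CH_k$.*

**Proof.** (1) Started in $L_j$, the chain can be coupled with the free walk until the walk enters a level $\le0$. This happens at time $\tau$. After that, the walk reaches a level $\ge k$ with probability at most $q_k$.

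(2) Each state of $L_j$ can be reached from $L_0$ by a path that does not return to $L_0$.

(3) We have $h_k=\sum_{j\ge1}\sum_{r,s}B_j(r,s)u_k(j,s)$, so (1) gives $h_k\le H_k$. Since $u_k\ge Qu_k$, Lemma 2.2 gives $u_k(j,s)\ge c\,\hat u_k(j)$ for $j\ge N_0$. Using (2) for $j<N_0$, we get $\sum_jb_j\hat u_k(j)\le Ch_k$. Now apply the second inequality in (1).

(4) Start the free walk in level $0$. Call $n$ a record time if $S_n<S_l$ for all $l<n$; time $0$ is one. Each level $-i\le0$ carries at most one record time. If $M\ge k$, consider the last record time before the first passage to a level $\ge k$, and let $-i$ be its level. From there the walk reaches a level $\ge k$ without going below $-i$. The strong Markov property and translation by $i+1$ give $q_k\le\sum_{i\ge0}\hat u_{k+i+1}(1)$. Now apply (2).

(5) The cycle formula for $\pi$ states that
$$
\mathbb E_\pi g(Z_0,Z_1)=\sum_r\pi(0,r)\,\mathbb E_{(0,r)}\sum_{n<\tau}g(Z_n,Z_{n+1}),\qquad g\ge0. \tag{4.2}
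$$
It gives $F_k\ge ch_k$. By stationarity, $F_k=\mathbb P_\pi(X_1<k\le X_0)$, which gives both upper bounds.

(6) If $q_n\to0$, the free walk is transient, because an irreducible recurrent walk has $M=\infty$. By translation invariance, the expected number of visits to level $k$ starting from that level is bounded by a constant. From level $j$, level $k$ is visited with probability at most $q_{k-j}$. This proves the first bound. The second follows since (4.2) gives $w_k=\sum_{j\ge1}\sum_{r,s}\pi(0,r)B_j(r,s)G((j,s),L_k)$. $\square$

**Lemma 4.2.** *Suppose that, for some integer $d\ge0$, $\bar w_k\le Ch_{k-d}$ for all $k>d$. Then $w$ is strongly light-tailed.*

**Proof.** For $N>d$, Lemmas 4.1(5) and 2.2 give
$$
\bar w_k\le CF_{k-d}\le C_Nw_k+C\varepsilon_N\bar w_k,
$$
with $C$ independent of $N$. Choose $N$ with $C\varepsilon_N\le1/2$. $\square$

### 4.2 Necessary and sufficient conditions

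A real $f\in L^2(\pi)$ with $\pi(f)=0$ *satisfies the central limit theorem* if, for the stationary chain, $n^{-1/2}\sum_{i<n}f(Z_i)$ converges in law to a centered normal distribution, possibly degenerate. We use two known facts.

- It is sufficient that $f=g-Pg$ for some $g\in L^2(\pi)$ (Gordin and Lifšic [5]).
- For a fixed state $o$ with return time $\nu$, it is necessary and sufficient that $\mathbb E_o\big(\sum_{n<\nu}f(Z_n)\big)^2<\infty$ (see Bednorz, Łatuszyński and Latała [1]).

**Theorem 4.1.** *Let $A$ be stochastic and $1<p<\infty$. The following are equivalent.*

1. *The chain is $L^p$-ergodic.*
2. *The sequence $w$ is strongly light-tailed, that is, $\alpha>1$.*
3. *Every centered real $f\in L^2(\pi)$ satisfies the central limit theorem.*
4. *$\sum_{j\ge k}H_j\le CH_k$ for all $k\ge1$.*

*When they hold, $w_k\asymp H_k$, so $\alpha$ and $\beta$ can be computed from $H$.*

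**Proof.** *(1)⇔(2).* If $\alpha\le1$, then $1\in\Omega_p$ because $\beta\ge1$. Theorem 3.1 gives $1\in\sigma_e(P)$, so $\rho_p=1$.

If $\alpha>1$, then $w$ decays geometrically. From $\pi=\pi P$ we get $b_k\le Cw_k$ and $a_k\le Cw_{k+1}$ for $k\ge1$, so $\rho<1$ by Lemma 2.1. Also $1<\alpha^{1/p}\le\beta^{1/p}<\eta$. Lemma 2.3 and Theorem 3.2 give $\rho_p<1$.

*(2)⇒(3).* By the previous step, $\rho_2<1$. So $g=\sum_{n\ge0}P^nf$ converges in $L^2(\pi)$, and $f=g-Pg$.

*(3)⇒(2).* Take $o=(0,1)$ and put $\Lambda f=\sum_{n<\nu}f(Z_n)$. Then $\Lambda f\in L^2(\mathbb P_o)$ for every centered $f\in L^2(\pi)$. The choice $f=1_{\{o\}}-\pi(o)$ gives $\mathbb E_o\nu^2<\infty$, so $\Lambda$ maps all of $L^2(\pi)$ into $L^2(\mathbb P_o)$. Its graph is closed, since convergence in $L^2(\pi)$ implies pointwise convergence. Hence $\Lambda$ is bounded.

Let $f$ be the indicator of the levels $\ge k$. Then $\mathbb E_o\Lambda f=\bar w_k/\pi(o)$ and $\mathbb E_o(\Lambda f)^2\le C\bar w_k$. Counting the excursions from $L_0$ that start before $\nu$ gives
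$$
\mathbb P_o(\Lambda f>0)\le\sum_r\frac{\pi(0,r)}{\pi(o)}\,u_k(0,r)\le Ch_k .
$$
The Cauchy–Schwarz inequality now yields $\bar w_k^2\le C\bar w_kh_k$, that is,
$$
\bar w_k\le Ch_k. \tag{4.3}
$$
Lemma 4.2 gives (2).

*(2)⇒(4).* We have shown that (2) implies (4.3). With Lemma 4.1(5), this gives $h_k\asymp\bar w_k\asymp w_k$. Lemma 4.1(4) then gives $q_k\le C\bar w_k\le Cw_k$. So $H_k\asymp w_k$ by Lemma 4.1(3), and (4) follows.

*(4)⇒(2).* By (2.1) and Lemma 4.1(3), for $k>d$,
$$
q_k\le CH_k\le C\gamma^dH_{k-d}\le C\gamma^d(h_{k-d}+q_{k-d}),
$$
with $C$ independent of $d$. Fix $d\ge1$ so that the last coefficient $C\gamma^d$ is at most $1/2$. Parts (1) and (2) of Lemma 4.1 give $q_{k-d}\le C_dh_k+q_k$. Therefore
$$
q_k\le h_{k-d}+C_dh_k .
$$
Since $h$ is nonincreasing, Lemma 4.1(3) gives $H_k\le Ch_{k-d}$. As $q_k\le CH_k\to0$, Lemma 4.1(6) applies, and
$$
\bar w_k\le C\bar H_k\le CH_k\le Ch_{k-d}.
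$$
Lemma 4.2 completes the proof. $\square$

### 4.3 Cramér's condition and regular tails

When $\phi_A>1$, geometric ergodicity requires only $\phi_B>1$. Under Cramér's condition, the threshold that guarantees $L^p$-ergodicity turns out to be $\phi_B>\eta$.

**Theorem 4.2.** *Let $A$ be stochastic, $1<\eta<\phi_A$ and $1<p<\infty$. The chain is $L^p$-ergodic if and only if*
$$
\sum_{j>k}(j-k)\,b_j\le C\sum_{j\ge1}b_j\,\eta^{-(k-j)^+}\qquad\text{for all }k\ge1. \tag{4.4}
$$
*If $\sum_{j\ge1} b_j\eta^j<\infty$, then (4.4) holds and $\rho_p=\max\{\rho,\chi(\eta^{1/p})\}$. On the other hand, for every $\phi\in(1,\eta]$, the first block row can be replaced by one with $\phi_B=\phi$ so that the chain is geometrically ergodic but not $L^p$-ergodic.*

**Proof.** We first recall the standard argument for
$$
q_k\asymp\eta^{-k},\qquad k\ge0. \tag{4.5}
$$
By continuity $\chi(\eta)=1$, so (4.1) gives the upper bound. Let $A^*(\eta)y=y$ with $y>0$. Consider the tilted free walk with blocks $A'_k(r,s)=\eta^kA_k(r,s)y_s/y_r$, started in level $0$, and denote its law by $\mathbb P'$.

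For $1<z<\eta$, we have $\mathbb E'(z/\eta)^{S_n}\le C\chi(z)^n$, which is summable by Lemma 2.3. So $S_n\to\infty$, and the expected number of visits to any level is bounded by a constant. Let $\sigma$ be the first passage time to a level $\ge k$, where $k\ge1$. Then
$$
\mathbb P'(S_\sigma\ge k+N)\le C\sum_{i\ge1}\sum_{l\ge i+N}a_l\eta^l .
$$
Since $\eta<\phi_A$, this is at most $1/2$ for some $N$ independent of $k$. Undoing the tilt gives $q_k\ge c\,\mathbb E'\eta^{-S_\sigma}\ge c\eta^{-k}$.

By (4.5), $H_k\asymp H_k':=\sum_{j\ge1}b_j\eta^{-(k-j)^+}$. Direct summation gives
$$
\sum_{i\ge k}H'_i=\sum_{j>k}(j-k)b_j+\frac{\eta}{\eta-1}H'_k .
$$
So (4.4) is condition (4) of Theorem 4.1. If $\sum_{j\ge1} b_j\eta^j<\infty$, then $H'_k\asymp\eta^{-k}$. Hence that condition holds, $\alpha=\beta=\eta$, and Theorem 3.2 gives the rate.

For the last assertion, let $B_0,\dots,B_{N_0}$ have positive entries. For $k>N_0$, let $b_k=ck\phi^{-k}$ if $k$ is a factorial and $b_k=0$ otherwise, with $c$ small. The new chain is irreducible by Lemma 2.2, and it is aperiodic. It is positive recurrent, because $\mathbb P_x(\tau>n)\le Cz^j\chi(z)^n$ for $x\in L_j$, $j\ge1$ and $1<z<\phi$. By Lemma 2.1 it is geometrically ergodic.

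Fix $l\ge1$, put $n=i!$ and $k=n-l$, and let $i\to\infty$. The left side of (4.4) is at least $lb_n$, whereas
$$
H'_k\le\sum_{1\le j\le k}b_j\phi^{j-k}+\sum_{j>k}b_j\le C\,(i-1)!\,\phi^{l-n}+(1+o(1))b_n=(1+o(1))b_n .
$$
Since $l$ is arbitrary, (4.4) fails. $\square$

The next theorem needs neither a root of $\chi(z)=1$ beyond $z=1$ nor exact asymptotics for $\pi$.

**Theorem 4.3.** *Let $A$ be stochastic and $1<p<\infty$. Suppose that each of the sequences $(\bar a_k)_{k\ge1}$ and $(\bar b_k)_{k\ge1}$ either vanishes eventually or has a convergent ratio of consecutive terms $\bar a_{k+1}/\bar a_k$, respectively $\bar b_{k+1}/\bar b_k$. Then $L^p$-ergodicity and geometric ergodicity are equivalent. When they hold, $\alpha=\beta=\theta:=\min(\eta,\phi_B)$ and $\rho_p=\max\{\rho,\chi(\theta^{1/p})\}$.*

**Proof.** Since $\rho\le\rho_p$, it suffices to assume geometric ergodicity and prove that $\alpha=\beta=\theta$. Note that $\theta>1$ by Lemma 2.1. Fix $1<z<\theta$. The limiting ratios, where they exist, are $1/\phi_A$ and $1/\phi_B$. Hence
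$$
\sum_{l\ge n}a_lz^{l-n}\le C\bar a_n,\qquad\sum_{l\ge n}b_lz^{l-n}\le C\bar b_n,\qquad n\ge1 .
$$
Let $y$ be the Perron–Frobenius vector of $A^*(z)$. For $k\ge1$, put $V(j,r)=z^{j-k}y_r1_{\{j\ge k\}}$. Then $PV\le\chi(z)V+Cs$, where $s$ equals $\bar b_k$ on $L_0$, equals $\bar a_{k-j}$ on $L_j$ for $1\le j<k$, and vanishes elsewhere.

Iterating and applying Fatou's lemma gives $\pi(V)\le C\pi(s)/(1-\chi(z))$. By Lemma 2.2, $\pi(s)\le CF_k\le C\bar w_k$. Thus $W_k=\sum_{j\ge k}w_jz^{j-k}$ is finite, and for every $N$,
$$
W_k\le C\bar w_k\le C_Nw_k+Cz^{-N}W_k ,
$$
with $C$ independent of $N$. Taking $N$ large gives $W_k\le Cw_k$, so $\alpha\ge z$. Therefore $\alpha\ge\theta$.

Since $\beta\le\eta$, only the case $\phi_B<\eta$ remains. Choose $\phi_B<z_1<z_2<\eta$. Then $\bar b_{k-n}\le Cz_1^n\bar b_k$ for $n<k$, and (4.1) gives
$$
\bar b_k\le H_k\le\bar b_k+C\sum_{n=1}^{k-1}\bar b_{k-n}z_2^{-n}\le C\bar b_k. \tag{4.6}
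$$
By Theorem 4.1, $w_k\asymp\bar b_k$, so $\beta=\phi_B$. $\square$

## 5 $L^1$-ergodicity

Let $\tilde P(y,x)=\pi(x)P(x,y)/\pi(y)$ be the time reversal of $P$. Then
$$
\|P^n-\Pi\|_1=\sup_y\sum_x|\tilde P^n(y,x)-\pi(x)|,
$$
so $L^1$-ergodicity is strong ergodicity of $\tilde P$. When $A$ is stochastic, $P$ itself is never strongly ergodic, but its reversal can be.

**Theorem 5.1.** *Let $A$ be stochastic. The chain is $L^1$-ergodic if and only if*
$$
\sum_{j\ge1}H_j\,q_{k-j}\le CH_k\qquad\text{for all }k\ge1. \tag{5.1}
$$
*If $1<\eta<\phi_A$, this is equivalent to $1<\alpha\le\beta<\eta$.*

**Proof.** By interpolation, $L^1$-ergodicity implies $L^2$-ergodicity. The terms $j\ge k$ in (5.1) give condition (4) of Theorem 4.1. In both directions we may therefore assume the conditions of that theorem, so that $\bar w_k\asymp w_k\asymp H_k$ and $q_k\to0$.

An irreducible aperiodic chain is strongly ergodic if and only if the mean hitting time of a given nonempty finite set is bounded in the starting state [13, Chapter 16]. For $y\notin L_0$, the mean hitting time of $L_0$ under $\tilde P$ is $\sum_{x\notin L_0}\pi(x)G(x,y)/\pi(y)$. By Lemma 2.2, $L^1$-ergodicity is thus equivalent to
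$$
\Gamma_k:=\sum_{x\notin L_0}\pi(x)G(x,L_k)\le Cw_k,\qquad k\ge1. \tag{5.2}
$$
Lemma 4.1(6) gives $\Gamma_k\le C\sum_{j\ge1}w_jq_{k-j}$, so (5.1) implies (5.2).

Conversely, assume (5.2). For $x\notin L_0$ we have $u_k(x)\le\sum_{l\ge k}G(x,L_l)$. Lemmas 4.1(1) and 2.2 then give
$$
\sum_{j\ge1}w_jq_{k-j}\le q_k+C\sum_{x\notin L_0}\pi(x)u_k(x)\le CH_k+C\sum_{l\ge k}\Gamma_l\le Cw_k ,
$$
which is (5.1).

Finally, let $1<\eta<\phi_A$. By (4.5) and Theorem 4.1, condition (5.1) says that $\alpha>1$ and $\sum_{j\le k}w_j\eta^j\le Cw_k\eta^k$. By (2.2), the latter inequality is equivalent to $\beta<\eta$. $\square$

## 6 Examples

**Example 6.1 (a two-dimensional essential spectrum).** Let $m=1$, $A_1=u$ and $A_{-1}=B_{-1}=1-u$, with $0<u<1/2$. Then $\eta=(1-u)/u$. Fix $1<\alpha_0<\beta_0<\eta$. Choose the first row so that $\bar b_1=1/2$ and $\bar b_k/\bar b_{k+1}$ equals $\alpha_0$ and $\beta_0$ on alternating intervals whose lengths tend to infinity.

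The estimate (4.6) applies with $z_1=\beta_0$. Theorem 4.1 then gives $w_k\asymp\bar b_k$, so $\alpha=\alpha_0$ and $\beta=\beta_0$. For $1<p<\infty$, the essential spectrum is
$$
\{uz+(1-u)/z:\ \alpha_0\le|z|^p\le\beta_0\},
$$
which has nonempty interior. Changing a single row of a simple random walk can thus change its essential spectrum, because it changes the space $L^p(\pi)$.

**Example 6.2 (a queue that loses its gap in light traffic).** Consider the uniformized $M^X/M/1$ queue with batch arrival rate $\lambda$ and service rate $1$:
$$
X_{n+1}=(X_n+\xi_{n+1})^+ .
$$
The $\xi_n$ are independent. Each equals $-1$ with probability $1/(1+\lambda)$, and is otherwise distributed as a batch size $\Delta$. Let
$$
\mathbb P(\Delta=k)=c_0\,k^{-2}2^{-k},\qquad k\in\{2^{2^i}:i\ge0\},
$$
where $c_0$ normalizes the distribution. For every $0<\lambda<1/\mathbb E\Delta$, the chain is geometrically ergodic, since $\phi_A=\phi_B=2$. Define
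$$
\lambda_c=\Big(\sum_{n\ge1}2^n\,\mathbb P(\Delta\ge n)\Big)^{-1}\in(0,1/\mathbb E\Delta).
$$
We claim that, for $1<p<\infty$,
$$
\rho_p=\begin{cases}\chi(\eta^{1/p})<1,&\lambda_c\le\lambda<1/\mathbb E\Delta,\\[2pt] 1,&0<\lambda<\lambda_c .\end{cases}
$$

Put $f_n=\lambda\mathbb P(\Delta\ge n)$ for $n\ge1$. Balancing the flow across each level, and computing $\chi$, we get
$$
w_k=\sum_{j<k}w_jf_{k-j}\quad(k\ge1),\qquad
\chi(z)-1=\frac{z-1}{(1+\lambda)z}\Big(\sum_{n\ge1}f_nz^n-1\Big). \tag{6.1}
$$

*The case $\lambda\ge\lambda_c$.* Here $1<\eta\le2$ and $\sum_nf_n\eta^n=1$. Also $\sum_nnf_n\eta^n\le2\lambda\,\mathbb E[\Delta2^\Delta]<\infty$. By the renewal theorem, $w_k\eta^k$ has a positive limit, so $\alpha=\beta=\eta$.

Run two copies of the chain with the same increments, one from $x$ and one from $X_0\sim\pi$. They have met by time $n$ if $\max(x,X_0)+\xi_1+\dots+\xi_n\le0$. Markov's inequality gives $\rho\le\chi(z)$ for every $1<z<\eta$. Taking $z=\eta^{1/p}$, Theorem 3.2 gives $\rho_p=\chi(\eta^{1/p})$, which is less than $1$ by Lemma 2.3.

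*The case $\lambda<\lambda_c$.* Put $s=\lambda/\lambda_c=\sum_nf_n2^n<1$. Let $N$ be a point of the support of $\Delta$; the next point is $N^2$. Set
$$
f'_n=\lambda\mathbb P(n\le\Delta\le N),\qquad\delta=\lambda\mathbb P(\Delta\ge N^2),\qquad z=2s^{-1/(2N)} .
$$
Then $f_n\le f'_n+\delta$ and $\sum_nf'_n\le\sum_nf'_nz^n\le\sqrt s$. By (6.1), $w_k\le\delta+\sum_{j<k}w_jf'_{k-j}$ for $k\ge1$. Induction on $k$ gives
$$
w_k\le z^{-k}+\frac{\delta}{1-\sqrt s}.
$$
Fix $l\ge1$, take $k=N^2-l$, and let $N\to\infty$. Since $\delta\ge\lambda c_0N^{-4}2^{-N^2}$, we have
$$
z^{-k}=2^{\,l-N^2}s^{(N^2-l)/(2N)}=o(\delta).
$$
On the other hand, $w_{N^2}\ge w_0f_{N^2}=w_0\delta$. Hence, for every $l$,
$$
\inf_k\frac{w_k}{w_{k+l}}\le\frac1{w_0(1-\sqrt s)} .
$$
So $\alpha\le1$, and $\rho_p=1$ by Theorem 4.1. This proves the claim.

By the same theorem, the central limit theorem holds for all square-integrable functions of the queue length when $\lambda_c\le\lambda<1/\mathbb E\Delta$. At every lower positive arrival rate it fails for some such function.

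## References

1. W. Bednorz, K. Łatuszyński and R. Latała, A regeneration proof of the central limit theorem for uniformly ergodic Markov chains, *Electron. Commun. Probab.* 13 (2008), 85–98.
2. R. C. Bradley, Information regularity and the central limit question, *Rocky Mountain J. Math.* 13 (1983), 77–97.
3. C. Cuny and M. Lin, Global central limit theorems for Markov chains with normal transition operators, arXiv:2610.02282.
4. I. Gohberg, S. Goldberg and M. A. Kaashoek, *Classes of Linear Operators, Vol. I*, Birkhäuser, 1990.
5. M. I. Gordin and B. A. Lifšic, The central limit theorem for stationary Markov processes, *Soviet Math. Dokl.* 19 (1978), 392–394.
6. O. Häggström, On the central limit theorem for geometrically ergodic Markov chains, *Probab. Theory Related Fields* 132 (2005), 74–82.
7. L. Hervé and J. Ledoux, Computable bounds of $\ell^2$-spectral gap for discrete Markov chains with band transition matrices, arXiv:1511.01717; additional material, arXiv:1503.02206.
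8. J. F. C. Kingman, A convexity property of positive matrices, *Quart. J. Math.* 12 (1961), 283–284.
9. I. Kontoyiannis and S. P. Meyn, Geometric ergodicity and the spectral gap of non-reversible Markov chains, *Probab. Theory Related Fields* 154 (2012), 327–339.
10. T. M. Liggett, Exponential $L_2$ convergence of attractive reversible nearest particle systems, *Ann. Probab.* 17 (1989), 403–432.
11. P. Lorek and R. Szekli, Computable bounds on the spectral gap for unreliable Jackson networks, arXiv:1101.0332.
12. Y. Mao, Y. Tai, Y. Q. Zhao and J. Zou, Ergodicity for the $GI/G/1$-type Markov chain, arXiv:1208.5225.
13. S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, Springer, 1993.
14. W. C. Ridge, Approximate point spectrum of a weighted shift, *Trans. Amer. Math. Soc.* 147 (1970), 349–356.
15. A. Wübker, Spectral theory for weakly reversible Markov chains, *J. Appl. Probab.* 49 (2012), 245–265.
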